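\documentclass[10pt]{article}

\usepackage{fullpage,amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vspace{0.3cm}{\bf #1}\ }

\begin{document}

\title{Multivariate exponential distributions and the equidistribution condition for consecutive maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identity $\max\{X_1,\ldots,X_{n-1}\}+X_n/n\stackrel{d}{=}\max\{X_1,\ldots,X_n\}$ characterizes the exponential law among distributions on the half-line with an analytic density. We ask which non-negative random vectors satisfy it when maxima are taken coordinatewise. For every fixed $n\ge2$ we construct a one-parameter family of dependent bivariate solutions, close to independence, with exponential marginals and continuous positive densities. We also prove two characterizations in every dimension. A solution whose density is analytic at the origin has independent exponential coordinates. A vector with standard exponential marginals satisfies the identity for infinitely many $n$ only if it consists of independent groups of identical coordinates.
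\end{abstract}

\section{Introduction}

A characterization of the exponential distribution, when imposed on random vectors, may produce new multivariate laws. The best known example is the lack of memory property, which leads to the distribution of Marshall and Olkin \cite{MO}; see also Block \cite{B}. Here we treat in this way the characterization by consecutive maxima, due to Arnold and Villase\~nor \cite{AV} for samples of size two and to Chakraborty and Yanev \cite{CY} for any fixed size.

Let $X_1,X_2,\ldots$ be independent copies of a random vector $X$ in $[0,\infty)^d$ with cumulative distribution function (cdf) $F$. Let $M_n$ be the coordinatewise maximum of $X_1,\ldots,X_n$. We study the condition
\begin{equation}\label{main}
M_{n-1}+\frac1n X_n\stackrel{d}{=}M_n .
\end{equation}
It holds for every $n\ge2$ if the coordinates of $X$ are independent and exponential, and it remains true if some coordinates are repeated. Our question is whether (\ref{main}) allows any other kind of dependence. The main result is that it does, for every sample size.

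\head{Theorem 1} For every $n\ge2$ there is $\theta_n>1$ with the following property. For each $\theta\in(1,\theta_n)$ there is exactly one probability density function (pdf) $f_\theta$, continuous on $[0,\infty)^2$, which has standard exponential marginals, satisfies (\ref{main}) for this $n$, and has the boundary values
\[
f_\theta(x,0)=f_\theta(0,x)=\theta e^{-\theta x},\qquad x\ge0 .
\]
This pdf is symmetric, bounded and strictly positive. The two coordinates are dependent, and their joint cdf is at least the product of the marginal cdf's.

\vspace{0.3cm}
Adjoining independent exponential coordinates gives such solutions for all $d\ge2$. The next two theorems show that they disappear under either of two stronger hypotheses.

\head{Theorem 2} Let $X$ have a pdf on $[0,\infty)^d$ which agrees near the origin with a function analytic at the origin. If (\ref{main}) holds for one $n\ge2$, then the coordinates of $X$ are independent and exponential.

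\head{Theorem 3} Let $X$ have standard exponential marginals. Then (\ref{main}) holds for infinitely many $n$ if and only if the coordinates of $X$ split into mutually independent groups, within each of which they are equal almost surely.

\vspace{0.3cm}
The result of \cite{CY} was extended to several shifts and to other order statistics by Yanev and Chakraborty \cite{YC}, Milo\v sevi\'c and Obradovi\'c \cite{MOb}, and recently Aleksi\'c et al.\ \cite{ADMO}. These papers are univariate and use the Maclaurin series method of \cite{AV}. We know of no earlier work on (\ref{main}) for vectors. Theorem 2 carries the series method over to all dimensions. Theorem 1 shows that for $d\ge2$ the method misses solutions, and that analyticity cannot be weakened to continuity.

The difficulty in Theorem 1 is that the $n$th root of a bivariate cdf need not be a cdf (see Balkema and Resnick \cite{BR}), so the natural fixed point iteration may produce negative densities. We prevent this by comparing the iteration with a Markov chain, which we estimate by Cram\'er's change of measure. The fixed point is then obtained by an argument of Edelstein \cite{E}. Theorem 3 is reduced to uniqueness for a Monge--Amp\`ere equation. We do not determine the largest possible $\theta_n$, or all solutions for a single $n$, and we do not know whether two sample sizes suffice in Theorem 3.

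\section{Preliminaries}

Fix $n\ge2$. The letters $c$ and $C$ denote positive constants which depend only on $n$ and may change from line to line. Inequalities between densities hold almost everywhere, subscripts $x,y$ denote partial derivatives, and $|z|=\sum|z_i|$. For distribution functions $A,B$ of measures on $[0,\infty)^d$ define
\[
A\star B(z):=\int_{[0,nz]}A(z-u/n)\,dB(u)=\int_{[0,z]}B(n(z-u))\,dA(u).
\]
This operation is bilinear and increasing in each argument, and (\ref{main}) reads $F^{n-1}\star F=F^n$. Put
\[
TF:=(F^{n-1}\star F)^{1/n},\qquad G(x):=1-e^{-x},\qquad r(x):=\frac1{e^x-1}=\frac{e^{-x}}{G(x)} .
\]
Let $U$ be Beta$(n,1)$ and let $V/n$ be Beta$(2,n-1)$. For $t>-2$,
\[
a_t:=\E U^t=\frac{n}{n+t},\qquad b_t:=\E V^t=\frac{n^t\,n!\,\Gamma(t+2)}{\Gamma(n+t+1)} .
\]
Finally, let $M$ and $Z$ be independent with cdf's $G^{n-1}$ and $G$. For $s,t\ge0$ and $x>0$ set
\[
\beta_{s,t}(x):=\frac{\Pr\{(M\vee s)+(Z\vee t)/n\le x\}}{G^n(x)},\qquad P_s:=\beta_{s,0},\qquad Q_t:=\beta_{0,t}.
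\]
The univariate identity says that $\beta_{0,0}=1$.

\head{Lemma 1} Let $s,t>0$.

(i) $P_s$ and $Q_t$ are cdf's concentrated on $(s,\infty)$ and $(t/n,\infty)$. Their densities satisfy
\begin{align}
p(s,x)&=\frac n{G(x)}\big[(e^s-1)r(x)\big]^n=\frac{n\,G^n(s)}{G^{n+1}(x)}\,e^{-n(x-s)} && (x>s),\label{p}\\
q(t,x)&\le n^2e^{t/n}r(x) && (x>0),\label{qup}\\
q(t,x)&\ge c\,G^2(t)\,e^{-x}/G^3(x) && (x\ge 2t/3).\label{qlow}
\end{align}

(ii) $\beta_{s,t}$ is a cdf on $(0,\infty)$. It has one atom, at $x=s+t/n$, of mass at most $nG(s)/G(x)$. The rest of it has a density bounded by $p(s,\cdot)+q(t,\cdot)$.

(iii) If $Y$ has cdf $P_s$, then $s/Y\to U$ in law as $s\to0$. If $Y$ has cdf $Q_t$, then $t/Y\to V$ in law as $t\to0$.

\head{Proof.} (i) For $x\ge s$ we have $G^n(x)P_s(x)=\int_s^xG^{n-1}(u)\,ne^{-n(x-u)}\,du$. For $x\ge t/n$, lack of memory gives $G^n(x)Q_t(x)=G(t)G^{n-1}(x-t/n)+e^{-t}G^n(x-t/n)$. Write $r=r(x)$, $\omega=e^{t/n}-1$ and $\kappa=G(t-t/n)$. On these ranges we obtain
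\begin{equation}\label{PQ}
P_s(x)=1-[(e^s-1)r]^n,\qquad Q_t(x)=(1-\omega r)^{n-1}(1+\kappa r).
\end{equation}
Since $r'=-r(1+r)=-r/G$, differentiation gives (\ref{p}) and
\[
q(t,x)=r(1+r)(1-\omega r)^{n-2}\big[(n-1)\omega-\kappa+n\omega\kappa r\big].
\]
Here $\kappa\le(n-1)\omega$ and $\omega r\le e^{t/n-x}\le1$. Hence $q\ge0$, the bracket is at most $n^2\omega$, and (\ref{qup}) follows. If $x\ge2t/3$, then $\omega r\le t/(nx)\le3/4$. Moreover,
\[
(n-1)\omega-\kappa\ge-\log(1-\kappa)-\kappa\ge\kappa^2/2,\qquad n\omega\ge\kappa\ge G(t)/2 .
\]
So the bracket is at least $G^2(t)(1+r)/8$, which gives (\ref{qlow}).

(ii) Clearly $\beta_{s,t}(x)=0$ for $x<s+t/n$. For $x\ge s+t/n$, the events $\{s+Z/n>x\}$ and $\{M+t/n>x\}$ cannot both occur on $\{M+Z/n\le x\}$. Therefore $\beta_{s,t}(x)=P_s(x)+Q_t(x)-1$. The value at $x=s+t/n$ is $G^{n-1}(s)G(t)/G^n(x)$, and there $G(s)\le G(x)$ and $G(t)\le nG(x)$.

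(iii) For $0<v<1$, (\ref{PQ}) gives $P_s(s/v)\to1-v^n$ and $Q_t(t/(nv))\to(1-v)^{n-1}(1+(n-1)v)$. These are the survival functions of $U$ and $V/n$. \hfill$\Box$

\head{Lemma 2} For $u,v>-2$ let $m(u,v):=\frac{n-1}n a_ua_v+\frac1n b_ub_v$. The set $\mathcal C:=\{m\le1\}$ is compact and convex, and it contains a point where $m<1$. On $\mathcal C$ we have $u<2$, $v<2$ and $u+v<2$.

\head{Proof.} The function $m$ is a moment generating function and is strictly convex. Also $m(0,0)=m(1,0)=1$, and $b_t\to\infty$ as $t\downarrow-2$ or $t\to\infty$. This proves the first assertion.

If $\mathcal C$ had a point with $u+v\ge2$, then by symmetry and convexity it would contain $(1,1)$. But $m(1,1)=(n^2+3n)/(n+1)^2>1$. It remains to exclude the points $(2,v)$ with $v<0$. Jensen's inequality gives $b_v\ge b_1^v\ge1/b_1$ for $-1\le v<0$, and $b_v\ge b_{-1}^{|v|}=1$ for $v<-1$. Thus $b_v\ge(n+1)/(2n)$ and
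\[
m(2,v)=\frac{n-1}{n+2}\,a_v+\frac{6n}{(n+1)(n+2)}\,b_v>\frac{n-1}{n+2}+\frac3{n+2}=1 .
\]
\hfill$\Box$

\vspace{0.3cm}
For a function $g\ge0$ on $(0,\infty)^2$ let $\mathbf Pg(x,y):=\iint p(s,x)p(t,y)g(s,t)\,ds\,dt$, and define $\mathbf Q$ in the same way from $q$. Then
\[
\LL:=\frac{n-1}n\,\mathbf P+\frac1n\,\mathbf Q
\]
is the transition operator of a Markov chain, in which a common coin decides whether both coordinates move by $p$ or both move by $q$. The next lemma is the key to Theorem 1. It shows that the density of this chain stays above a multiple of
\[
w(x,y):=\frac{G(x\wedge y)}{G(x\vee y)}\exp\Big\{-x-y+\frac{x\wedge y}3\Big\},
\]
even if a small fraction of the mass is redistributed at each step.

\head{Lemma 3} We have $\LL w\ge cw$. Moreover, there are $\delta\in(0,1/2]$ and $c_*>0$, depending only on $n$, with the following property. Let $g_0,\ldots,g_J$ be pdf's on $(0,\infty)^2$ whose marginal densities are at most $(1+x)e^{-3x/4}$. If
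\[
g_0\ge w/12\qquad\mbox{and}\qquad g_{j+1}\ge(1-\delta)\LL g_j\quad(0\le j<J),
\]
then $g_j\ge c_*w$ for all $j\le J$.

\head{Proof.} If $x-G(x)/2\le s<x$, then $G(s)\ge G(x)/2$ and $p(s,x)\ge c/G(x)$. If $t$ is related to $y$ in the same way, then $w(s,t)\ge cw(x,y)$. Hence $\LL w\ge cw$, and consequently
\begin{equation}\label{early}
g_j\ge c^{j+1}w .
\end{equation}
To get a bound uniform in $j$ we treat three regions.

\vspace{0.2cm}
(a) \emph{Away from the axes.} We claim that for each $x_1>0$ there is $c(x_1)>0$ such that, for all $j$,
\begin{equation}\label{seed}
g_j(x,y)\ge c(x_1)e^{-x-y}\qquad(x,y\ge x_1).
\end{equation}
By the marginal bounds, every $g_j$ gives mass at least $1/2$ to a fixed square $[1/L_0,L_0]^2$. By (\ref{qlow}), $\mathbf Qg_j\ge ce^{-x-y}$ on $[L_0,\infty)^2$. If $g_j$ has a lower bound of this form on $[L,\infty)^2$, then $\mathbf Qg_j$ has one on $[3L/4,\infty)^2$, by integrating (\ref{qlow}) over $[L,9L/8]^2$. A fixed number of such steps reaches $x_1$. This proves (\ref{seed}) for all $j$ beyond that number, and (\ref{early}) covers the smaller $j$.

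\vspace{0.2cm}
(b) \emph{Near the axes.} Use the coordinates $\xi=(-\log x,-\log y)$. By Lemma 1(iii), as $\xi_1,\xi_2\to\infty$ the increment of the chain converges in law to a vector $\zeta$ with moment generating function $m$. Let $S_k$ be a sum of $k$ independent copies of $\zeta$, and let $\Delta=[0,\sqrt k]^2$.

For $\mathbf e\in\{(1,0),(0,1),(1,1)\}$ let $\vartheta$ maximize $\vartheta\cdot\mathbf e$ over $\mathcal C$. By Lemma 2,
\[
m(\vartheta)=1,\qquad \nabla m(\vartheta)=v_{\mathbf e}\mathbf e\ \mbox{ with }v_{\mathbf e}>0,\qquad \vartheta\cdot\mathbf e<2 .
\]
The law of $\zeta$ weighted by $e^{\vartheta\cdot\zeta}$ is a probability law with mean $v_{\mathbf e}\mathbf e$ and a finite non-singular covariance matrix. The central limit theorem for this law gives, for large $k$ and uniformly in $u\in\Delta$,
\[
\Pr\{u+S_k\in kv_{\mathbf e}\mathbf e+\Delta\}\ge c\exp\{-kv_{\mathbf e}\,\vartheta\cdot\mathbf e-C\sqrt k\}\ge3e^{-2kv_{\mathbf e}} .
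\]
Fix one such $k$ for all three directions. The $k$-step increment of the chain converges in law to $S_k$. Since $S_k$ has a continuous cdf, the probabilities of rectangles converge uniformly. So there is $A>0$ such that, for $\xi\in[A,\infty)^2$, the chain passes in $k$ steps from any point of $\xi+\Delta$ to $\xi+kv_{\mathbf e}\mathbf e+\Delta$ with probability at least $2e^{-2kv_{\mathbf e}}$.

Require $(1-\delta)^k\ge1/2$. Let $\nu_j(\xi)$ be $e^{2(\xi_1\vee\xi_2)}$ times the mass that $g_j$ gives to the cell $\xi+\Delta$. Outside a fixed bounded set, every $\xi'\in[A,\infty)^2$ can be written as
\[
\xi'=\xi+kv_{\mathbf e}\mathbf e,\qquad \xi\in[A,\infty)^2,\qquad \xi'_1\vee\xi'_2=(\xi_1\vee\xi_2)+kv_{\mathbf e}.
\]
Indeed, take $\mathbf e=(1,0)$ or $(0,1)$ if $|\xi_1'-\xi_2'|\ge kv_{(1,0)}$, and $\mathbf e=(1,1)$ otherwise. Then $\nu_{j+k}(\xi')\ge\nu_j(\xi)$. On the bounded set $\nu_j\ge c$ by (\ref{seed}). For $j<k$ we have $\nu_j\ge c$ on all of $[A,\infty)^2$ by (\ref{early}), because the integral of $w$ over $\xi+\Delta$ is at least $ce^{-2(\xi_1\vee\xi_2)}$. By induction, $\nu_j\ge c$ on $[A,\infty)^2$ for all $j$.

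Now let $x\le y$ and $x\le x_0:=e^{-A}$. The cell with $\xi=(-\log x,-\log(y\wedge x_0))$ has $g_j$-mass at least $cx^2$. For $(s,t)$ in this cell, (\ref{qlow}) gives $q(s,x)\ge c/x$ and $q(t,y)\ge c\,r(y)$. Thus $g_{j+1}(x,y)\ge cx\,r(y)\ge cw(x,y)$. The case $y\le x$ is symmetric, so $g_j\ge cw$ on $\{x\wedge y\le x_0\}$ for all $j$.

\vspace{0.2cm}
(c) \emph{Both coordinates large.} Fix $u,v>0$ and let $x,y\to\infty$. Then $p(x-u,x)\to ne^{-nu}$ and $\liminf w(x-u,y-v)/w(x,y)\ge e^{2(u+v)/3}$. By Fatou's lemma,
\[
\liminf_{x,y\to\infty}\frac{\LL w}{w}\ge\frac{n-1}n\Big(\frac n{n-2/3}\Big)^2>1 .
\]
Decreasing $\delta$ if necessary, we find $L$ such that $(1-\delta)\LL w\ge w$ on $[L,\infty)^2$. By (a) and (b) there is $c_*\le1/12$ such that $g_j\ge c_*w$ on $\{x\wedge y\le L\}$ for all $j$. Induction on $j$ extends this bound to $[L,\infty)^2$. \hfill$\Box$

\head{Lemma 4} Let $F,\hat F$ be continuous cdf's on $[0,\infty)^2$, and let $F$ give positive mass to every non-empty open subset. Suppose that $\hat F/F$ extends to a positive continuous function on $[0,\infty]^2$. If its maximum $\gamma$ is not attained at the origin, then $T\hat F<\gamma\,TF$ on $(0,\infty)^2$. The same holds for the minimum, with the inequality reversed.

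\head{Proof.} We have $\hat F^{n-1}\star\hat F\le\gamma\,\hat F^{n-1}\star F<\gamma^nF^{n-1}\star F$. The second inequality is strict at $z$ because $\hat F(z-u/n)<\gamma F(z-u/n)$ for $u$ in the interior of $[0,nz]$ and close to $nz$. The minimum is treated in the same way. \hfill$\Box$

\head{Lemma 5} If (\ref{main}) holds, then $F>0$ on $(0,\infty)^d$.

\head{Proof.} For every $k$, the essential infimum of $|M_k|$ equals the essential infimum $\gamma$ of $|X|$. Indeed, $M_k\ge X_1$, and with positive probability $X_1,\ldots,X_k$ are all close to a given point of the support. By (\ref{main}), $\gamma+\gamma/n=\gamma$, so $\gamma=0$. \hfill$\Box$

\section{Proof of Theorem 1}

{\bf Step 1: the iteration.} Let $0<\eps\le1/12$ and $\lambda=1-\eps$. We first work with exponential marginals of rate $\lambda$ and rescale at the end. Constants do not depend on $\eps$. Define $\rho$ by
\[
R(x):=\frac{G(\lambda x)}{G(x)}=1-\int_\lambda^1\frac{xe^{-lx}}{G(x)}\,dl=\lambda+\eps\int_0^x\rho(t)\,dt .
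\]
The function $xe^{-lx}/G(x)$ lies between $e^{-x}$ and $(1+x)e^{-\lambda x}$, and its logarithmic derivative in $x$ lies in $[-l,-l+1/2]$. Hence $\rho$ is a pdf and
\begin{equation}\label{rho}
e^{-x}/4\le\rho(x)\le(1+x)e^{-\lambda x}.
\end{equation}
Put $\GG(x,y):=G(x)G(y)$. Let $\mathcal D$ be the set of functions
\[
F=\GG\Psi,\qquad\Psi=\lambda+\eps\Pi,
\]
where $\Pi$ is a bivariate cdf with both marginal densities equal to $\rho$. Here $\Psi$ is a cdf with an atom at the origin, so $F$ is a cdf as well. Its marginals are $G(\lambda\,\cdot)$, and $dF\ge\lambda\,d\GG$.

A product of cdf's is the cdf of a maximum of independent vectors. Therefore $F^{n-1}\star F=\GG^nN$, where
\[
N(x,y)=\iint\beta_{s,s'}(x)\,\beta_{t,t'}(y)\,d\Psi^{n-1}(s,t)\,d\Psi(s',t').
\]
By Lemma 1, $N$ is a cdf with mass $\lambda^n$ at the origin and no other mass on the axes. By the univariate identity its marginals are $R^n$. Thus $TF=\GG\,(\lambda+\eps\Pi^*)$, where $\Pi^*:=(N^{1/n}-\lambda)/\eps$ vanishes on the axes and has the same marginals as $\Pi$. We shall construct an orbit of $T$ along which $\Pi^*$ is always a cdf.

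Suppose $\Pi$ has a symmetric pdf $g$, and write $\Psi^{n-1}=\lambda^{n-1}+\eps\tilde\Pi$. Then $\tilde\Pi\le(n-1)\Pi$, $\tilde\Pi_y\le(n-1)\Pi_y$, and $\tilde\Pi$ has a density $\tilde g\ge(n-1)\lambda^{n-2}g$. Expanding, we get
\[
N=\lambda^n+\eps\lambda N_1+\eps\lambda^{n-1}N_2+\eps^2N_3 .
\]
Here $N_1$ has density $\mathbf P\tilde g$ and $N_2$ has density $\mathbf Qg$. The term $N_3$ is the integral against $d\tilde\Pi\,d\Pi$, and it has a non-negative density by Lemma 1(ii). By the chain rule, $\Pi^*$ is the integral of the symmetric function
\begin{equation}\label{gstar}
g^*=\frac{N^{1/n-1}}{n\eps}\Big(N_{xy}-\frac{n-1}n\,\frac{N_xN_y}N\Big),\qquad\mbox{and}\qquad N_{xy}\ge n\eps\lambda^{n-1}\LL g .
\end{equation}

\head{Step 2: the negative term.} Let $W(x):=G(x)e^{x/6}$. We claim that for every sufficiently large $K$, and then every sufficiently small $\eps$, the bound
\begin{equation}\label{K}
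\Pi_y(x,y)\le KW(x)r(y)
\end{equation}
passes from $\Pi$ to $\Pi^*$. Assume (\ref{K}) with $K\ge1$. We estimate $N_1$, $N_2$ and $N_3$ in turn.

Let $U_x:=\log(1+U(e^x-1))$, so that $P_s(x)=\Pr\{U_x\ge s\}$ by (\ref{PQ}). Since $W(x)=(e^x-1)e^{-5x/6}$ and $e^{U_x}\ge Ue^x$, we have $W(U_x)\le U^{1/6}W(x)$. Also
\begin{equation}\label{pr}
\int_0^yp(t,y)r(t)\,dt=\frac{nr^n(y)}{G(y)}\int_0^yG(t)e^t(e^t-1)^{n-2}\,dt\le\frac n{n-1}\,r(y).
\end{equation}
Therefore
\[
\partial_yN_1=\int p(t,y)\,\E\,\tilde\Pi_y(U_x,t)\,dt\le na_{1/6}KW(x)r(y).
\]

Next, $Q_s(x)\le I(s\le nx)$, so (\ref{qup}) gives $\partial_yN_2\le n^2r(y)\int e^{t/2}\,\Pi_y(nx,t)\,dt$. For $x\ge1$ the integral is at most $\int e^{t/2}\rho(t)\,dt\le CW(x)$. For $x<1$ and any $\ell\ge1$ it is at most
\[
e^\ell\int_0^{nx}\rho(s)\,ds+KW(nx)\int_\ell^\infty e^{t/2}r(t)\,dt .
\]
In both cases $\partial_yN_2\le C(e^\ell+Ke^{-\ell/2})W(x)r(y)$, with $C$ independent of $\ell$ and $K$.

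Finally, $\beta_{s,s'}(x)\le I(s\le x)$, so Lemma 1(ii) gives
\begin{align*}
\partial_yN_3\le{}&\int p(t,y)\tilde\Pi_y(x,t)\,dt+\tilde\Pi(x,\infty)\int q(t',y)\rho(t')\,dt'\\
&+\int_0^{ny}\frac{nG(y-t'/n)}{G(y)}\,\tilde\Pi_y(x,y-t'/n)\,\rho(t')\,dt' .
\end{align*}
Each term is at most $CKW(x)r(y)$. For the first use (\ref{pr}). For the second use (\ref{qup}) and $\tilde\Pi(x,\infty)\le CW(x)$. For the third use $G(t)r(t)=e^{-t}$. The last two also use $\int e^{t'/n}\rho(t')\,dt'\le C$.

Adding the three estimates,
\[
N_y\le\eps\big[na_{1/6}K+Ce^\ell+CKe^{-\ell/2}+C\eps K\big]W(x)r(y).
\]
Since $a_{1/6}<1$, we can choose $\ell$, then any large $K$, and then any small $\eps$, so that
\begin{equation}\label{Ny}
N_y\le n\eps\lambda^{n-1}KW(x)r(y).
\end{equation}
As $N\ge\lambda^n$, this proves the claim.

We also have $N_x\le(R^n)'(x)\le n\eps\rho(x)$. Together with (\ref{rho}), (\ref{Ny}) and $\eps+1/6\le1/4$, this gives $N_xN_y\le CK\eps^2w$ for $x\le y$, and by symmetry everywhere. Hence (\ref{gstar}) yields
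\begin{equation}\label{step}
g^*\ge\lambda^{n-1}\LL g-CK\eps\,w .
\end{equation}

\head{Step 3: an orbit in $\mathcal D$.} Let $\sigma(y):=\rho(y)-\frac1{12}\int w(x,y)\,dx$. Since $w\le e^{-2x/3-y}$, (\ref{rho}) gives $\rho/2\le\sigma\le\rho$. Define
\[
g_0(x,y):=\frac{w(x,y)}{12}+\sum_{i\ge0}\frac{\sigma(x)\sigma(y)}{\int_i^{i+1}\sigma}\,I(i\le x,y<i+1).
\]
This is a symmetric pdf with marginals $\rho$, and it is bounded by (\ref{rho}). It satisfies (\ref{K}) with $K$ independent of $\eps$. Indeed, the first term contributes at most $CG(x)e^{-y}$ to $\Pi_y$. For $y<1$ the sum contributes at most $CG(x)$. For $y\ge1$ it contributes nothing unless $x\ge\lfloor y\rfloor$, and then at most $\rho(y)\le CW(x)r(y)$. Fix $K$ large enough for this and for Step 2.

Put $g_{j+1}:=g_j^*$. Suppose that $g_0,\ldots,g_J$ are symmetric pdf's with marginals $\rho$ which satisfy (\ref{K}) and the hypotheses of Lemma 3. That lemma gives $\LL g_J\ge c_*\LL w\ge cw$. By (\ref{step}),
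\[
g_{J+1}\ge(\lambda^{n-1}-C\eps)\LL g_J\ge(1-\delta)\LL g_J\ge0 ,
\]
provided $\eps$ is below a threshold depending only on $n$. With Step 2, this completes the induction. Thus, if $F_0\in\mathcal D$ corresponds to $g_0$, then $F_j:=T^jF_0$ lies in $\mathcal D$ for all $j$.

\head{Step 4: a fixed point.} The cdf's with given continuous marginals form a compact set under uniform convergence. Hence $\mathcal D$ is compact in the metric ${\rm dist}(F,\hat F):=\sup|\log(\hat F/F)|$. For $F,\hat F\in\mathcal D$, both $\hat F/F$ and $T\hat F/TF$ are continuous on $[0,\infty]^2$ and equal to $1$ on its boundary. By Lemma 4,
\[
{\rm dist}(TF,T\hat F)<{\rm dist}(F,\hat F)\qquad(F\ne\hat F).
\]
So the closure of $\{F_j\}$ is compact and is mapped into itself by $T$. A minimizer of ${\rm dist}(F,TF)$ on this closure must satisfy $TF=F$, since otherwise $TF$ would give a smaller value. This $F$ is a symmetric solution of (\ref{main}).

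\head{Step 5: the density.} Let $F\in\mathcal D$ have a bounded pdf $f$. Then
\[
H:=F^{n-1}\star F=\lambda^n\GG^n+\eps\lambda^{n-1}\,\GG^{n-1}\star(\GG\Pi)+\eps\,(\GG^{n-1}\tilde\Pi)\star F .
\]
The pdf $h$ of $H$ is continuous, being a convolution of a bounded and an integrable function. The pdf of $\GG^{n-1}$ is at most $n^2\GG^{n-2}(z)$ on $[0,z]$, and $\GG(nz)\le n^2\GG(z)$. It follows that
\begin{equation}\label{h}
0\le h-n^2\lambda^n\GG^{n-1}e^{-x-y}\le C\eps\,(1+\|f\|_\infty)\,\GG^{n-1}\,\Pi(nx,ny).
\end{equation}
On the open quadrant the mixed derivative of $TF=H^{1/n}$ is the continuous function
\begin{equation}\label{root}
\frac1nH^{1/n-1}\Big(h-\frac{n-1}n\,\frac{H_xH_y}H\Big).
\end{equation}
By (\ref{h}) it is at most $n+C\eps(1+\|f\|_\infty)$. The pdf of $F_0$ is bounded. So, for small $\eps$, the pdf's of the $F_j$ have a common bound, and the fixed point also has a bounded pdf $f$.

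For the fixed point, $f$ equals (\ref{root}). We have $\Pi(nx,ny)\le C(x\wedge y)$. By (\ref{h}) and integration, on bounded sets each of $h,H_x,H_y,H$ equals its counterpart for $\lambda^n\GG^n$ times $1+O(x\wedge y)$. Substituting in (\ref{root}), we get $f=\lambda e^{-x-y}+O(x\wedge y)$ on bounded sets. Thus $f$ is continuous on the closed quadrant and equals $\lambda e^{-x-y}$ on the axes. Also $f\ge\lambda e^{-x-y}>0$ everywhere. With $\theta=1/\lambda$, the pdf $f_\theta(x,y):=\theta^2f(\theta x,\theta y)$ satisfies (\ref{main}) and has the required marginals and boundary values.

\head{Step 6: uniqueness and dependence.} Let $\hat F$ be a solution of (\ref{main}) with marginals $G(\lambda\,\cdot)$ and a continuous pdf equal to $\lambda e^{-x-y}$ on the axes. Then $\hat F/\GG$ extends continuously to $[0,\infty]^2$ with the same boundary values as $\Psi$. This is clear except at the corners $(0,\infty)$ and $(\infty,0)$. At the first, use
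\[
\hat F(x,y_0)/G(x)\le\hat F(x,y)/G(x)\le R(x)\qquad(y\ge y_0),
\]
where the outer terms tend to $\lambda G(y_0)$ and $\lambda$ as $x\to0$. The second corner is symmetric. Since both cdf's are fixed by $T$, Lemma 4 shows that $\hat F/F$ has neither a maximum above $1$ nor a minimum below $1$. Hence $\hat F=F$.

Finally, apply Lemma 4 to the solution $\hat F=G(\lambda x)G(\lambda y)$. The ratio $\hat F/F=R(x)R(y)/\Psi$ is at most $1$ on the boundary, and therefore everywhere. The coordinates are dependent because $f_\theta$ is continuous and $f_\theta(0,0)=\theta\ne1$. \hfill$\Box$

\section{Proof of Theorem 2}

Write $\mathbf1=(1,\ldots,1)$. Near the origin $F$ is a convergent series $\sum_{\alpha\ge\mathbf1}\gamma_\alpha x^\alpha$, which is not zero by Lemma 5. In multi-index notation, the beta integral gives
\begin{equation}\label{mon}
x^\alpha\star x^{\alpha'}=n^{|\alpha'|}\frac{\alpha!\,\alpha'!}{(\alpha+\alpha')!}\,x^{\alpha+\alpha'} .
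\end{equation}
Order monomials by total degree and then lexicographically. If $x^\alpha$ is the least monomial of $F$, then the coefficients of $x^{n\alpha}$ in $F^{n-1}\star F=F^n$ give $\prod_i\binom{n\alpha_i}{\alpha_i}=n^{|\alpha|}$. Since $\binom{nk}k>n^k$ for $k\ge2$, we must have $\alpha=\mathbf1$.

For real $l$ let $\phi_l(x):=\int_0^xe^{-lt}\,dt$. The equation $\phi_l^{n-1}\star\phi_l=\phi_l^n$ holds for $l>0$, and hence for all $l$ by analyticity. So $F_0:=\gamma_{\mathbf1}\prod_i\phi_{l_i}(x_i)$ satisfies the same equation as $F$. Choose the $l_i$ so that $F$ and $F_0$ agree through degree $d+1$.

Suppose the two series differ, and let $x^{\mathbf1+k}$, $|k|\ge2$, be the least monomial of $F-F_0$. Subtract the two equations and compare the coefficients of $x^{n\mathbf1+k}$. By (\ref{mon}) and Jensen's inequality,
\[
n=(n-1)\prod_ia_{k_i}+\prod_ib_{k_i}\ge(n-1)a_1^{|k|}+b_1^{|k|} .
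\]
The function $t\mapsto(n-1)a_1^t+b_1^t$ is strictly convex and equals $n$ at $t=0$ and $t=1$. It therefore exceeds $n$ at $t=|k|$, a contradiction. Thus $F=F_0$ on some cube $[0,s]^d$.

For $z$ in this cube, the two equations now give
\[
\int_{[0,z]}(F-F_0)(n(z-u))\prod_i(\phi_{l_i}^{n-1})'(u_i)\,du=0 .
\]
Convolution with $(\phi_l^{n-1})'$ is injective on continuous functions on $[0,s]$, because $n-1$ differentiations lead to a Volterra equation of the second kind. Applying this in each variable, we get $F=F_0$ on $[0,ns]^d$, and by iteration on the whole orthant. Since $F$ is a cdf, all $l_i$ are positive and $F=\prod_iG(l_ix_i)$. \hfill$\Box$

\section{Proof of Theorem 3}

Sufficiency follows from the univariate identity. For necessity, note that (\ref{main}) passes to subvectors. We may therefore delete repetitions and assume that no two coordinates are equal almost surely. We prove that the coordinates are then independent, by induction on $d$. The case $d=1$ is trivial. Below, $n\to\infty$ through the values for which (\ref{main}) holds.

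\head{Step 1: the joint tails.} Fix one such $n$ and two coordinates, say $X^{(1)}$ and $X^{(2)}$. Let
\[
\chi_k(x,y):=e^{(x+y)/2}\Pr\{M_k^{(1)}>x,\ M_k^{(2)}>y\},\qquad \chi:=\limsup_{x,y\to\infty}\chi_1(x,y).
\]
Then $0\le\chi_k\le k$ on $\mathbb R^2$, and Bonferroni's inequalities give $|\chi_k-k\chi_1|\le k^2e^{-(x+y)/2}$ for $x,y\ge0$. By (\ref{main}),
\[
\chi_n(x,y)=\E\Big[\chi_{n-1}\big(x-X^{(1)}/n,\ y-X^{(2)}/n\big)\,e^{(X^{(1)}+X^{(2)})/(2n)}\Big].
\]
The reverse Fatou lemma gives $n\chi\le(n-1)\chi\,\E e^{(X^{(1)}+X^{(2)})/(2n)}$. Since the coordinates are not equal, the Cauchy--Schwarz inequality shows that this expectation is strictly less than $n/(n-1)$. Hence $\chi=0$ for every pair.

Let $u:=\log F$, which is finite on $(0,\infty)^d$ by Lemma 5. Since $\chi=0$ for every pair, Bonferroni's inequalities give
\begin{equation}\label{gumbel}
t^{-1}u(y-\mathbf1\log t)\to-\sum_ie^{-y_i}\qquad(t\downarrow0)
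\end{equation}
locally uniformly in $y\in\mathbb R^d$. The left-hand side never exceeds $-\max_ie^{-y_i}$.

\head{Step 2: the leading order in $n$.} For $p\in(0,\infty)^d$ define
\[
\Lambda(p):=\log\E e^{-p\cdot X},\qquad\Phi(p):=\max_{x\in(0,\infty)^d}\,[u(x)-p\cdot x].
\]
The function $\Phi$ is convex. For every $\eta>0$ we have $u(\eta\mathbf1)-\eta|p|\le\Phi(p)\le0$, so $\Phi(p)=o(|p|)$ as $|p|\to\infty$. Where $\Phi$ is differentiable, the maximizer is unique and equals $x(p):=-\nabla\Phi(p)$.

Taking Laplace transforms of (\ref{main}) at $np$, we obtain
\[
\int\big(F(x)-e^{\Lambda(p)}\big)\,e^{(n-1)(u(x)-p\cdot x)}\,e^{-p\cdot x}\,dx=0 .
\]
If the maximizer is unique, the normalized weight in this integral concentrates at $x(p)$ as $n\to\infty$. Thus for almost every $p$
\begin{equation}\label{first}
\Phi(p)-p\cdot\nabla\Phi(p)=u(x(p))=\Lambda(p).
\end{equation}
Integrating along almost every ray and using continuity, we get $\Phi(p)=\Phi(tp)/t-\int_t^1\Lambda(sp)s^{-2}\,ds$ for all $p$ and all $t>0$. By (\ref{gumbel}) and the bound following it,
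\[
\frac{\Phi(tp)}t-|p|\log t=\max_y\big[t^{-1}u(y-\mathbf1\log t)-p\cdot y\big]\to\sum_i(p_i\log p_i-p_i)\qquad(t\downarrow0).
\]
Therefore
\begin{equation}\label{Phi}
\Phi(p)=\sum_i(p_i\log p_i-p_i)-\int_0^1\frac{\Lambda(sp)+s|p|}{s^2}\,ds .
\end{equation}
The marginals are standard exponential, so $\Lambda$ is analytic near the closed orthant and $\nabla\Lambda(0)=-\mathbf1$. Hence $\Phi$ is smooth in the open orthant and extends continuously to its closure, and (\ref{first}) holds for all $p$.

Let $\Sigma$ and $B$ be the Hessians of $\Lambda$ and $\Phi$. By (\ref{Phi}),
\begin{equation}\label{B}
tB(tp)={\rm diag}(1/p_i)-\int_0^t\Sigma(sp)\,ds .
\end{equation}
Both $\Sigma$ and $B$ are positive semidefinite. Suppose $v^TB(p)v=0$. Then (\ref{B}) forces $v^T\Sigma(sp)v=0$ for $s>1$, so $v\cdot X$ is constant. In that case $v^TB(p)v=\sum v_i^2/p_i$, and $v=0$. So $B$ is positive definite, and $p\mapsto x(p)$ is a local diffeomorphism. By (\ref{first}), $u$ is smooth near $x(p)$. Its gradient at $x(p)$ is $p$, and its Hessian is $-B(p)^{-1}$.

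\head{Step 3: the next order in $n$.} At $x=x(p)$, equations (\ref{main}) and (\ref{first}) give
\[
\E e^{-p\cdot X}=F(x)=\E\big[\big(F(x-X/n)/F(x)\big)^{n-1}\big].
\]
The last integrand is at most $1$, and $\Pr\{|X|>\log^2n\}=o(1/n)$. On $\{|X|\le\log^2n\}$ its logarithm is
\[
-p\cdot X+\frac1n\Big(p\cdot X-\frac12X^TB^{-1}X\Big)+O\Big(\frac{\log^6n}{n^2}\Big).
\]
The terms of order $1/n$ therefore give $\E[(2p\cdot X-X^TB^{-1}X)e^{-p\cdot X}]=0$. Under the law of $X$ tilted by $e^{-p\cdot X}$, the covariance matrix is $\Sigma$ and the mean is $-\nabla\Lambda$. Differentiating (\ref{first}) shows that $-\nabla\Lambda=Bp$. We conclude that
\[
{\rm tr}\big(B(p)^{-1}\Sigma(p)\big)=-p\cdot\nabla\Lambda(p).
\]
With (\ref{B}), this says that $\frac d{dt}\log\det(tB(tp))=\frac d{dt}\Lambda(tp)$. Integrating over $0<t<1$ and using (\ref{first}), we arrive at the Monge--Amp\`ere equation
\begin{equation}\label{MA}
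p_1\cdots p_d\,\det B(p)=\exp\{\Phi(p)-p\cdot\nabla\Phi(p)\}.
\end{equation}

\head{Step 4: uniqueness.} We finish with the usual maximum principle for such equations. Let $\Lambda_0,\Phi_0,B_0$ correspond to independent standard exponential coordinates. They satisfy (\ref{first})--(\ref{MA}) as well. By the induction hypothesis $\Lambda=\Lambda_0$ on the boundary of the orthant, so $\Phi=\Phi_0$ there by (\ref{Phi}).

Suppose that $\Phi>\Phi_0$ somewhere. Both functions are $o(|p|)$, so for small $\eta>0$ the function $\Phi-\Phi_0-\eta|p|$ has a positive maximum at an interior point. At this point $\nabla\Phi=\nabla\Phi_0+\eta\mathbf1$ and $B_0-B$ is positive semidefinite, so $\det B\le\det B_0$. Then (\ref{MA}) gives $\Phi-\Phi_0-\eta|p|\le0$ there, a contradiction. Exchanging the roles of $\Phi$ and $\Phi_0$, we get $\Phi=\Phi_0$. By (\ref{first}), $\Lambda=\Lambda_0$, and the coordinates of $X$ are independent. \hfill$\Box$

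\end{document}
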